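# Controlled Information Fusion with Social Sensors: Which Estimation Costs Preserve Threshold Incentives?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center pays myopic Bayesian social sensors to reveal their observations of a fixed unknown state. Bhatt and Krishnamurthy proved that a threshold incentive policy is optimal when states, observations and actions are binary and estimation error is not penalized. Does the threshold survive without these restrictions?

We consider finitely many states, observations and actions, and any continuous concave estimation cost. We assume likelihood-ratio ordered observations, supermodular rewards, unpaid sensors that herd on the lowest action, and truthful reports that are worth buying in the highest state. The center sets one incentive for each pair of adjacent actions.

There are three main results. First, we determine exactly which estimation costs guarantee a threshold policy for all parameter values. With binary observations and actions, they are the costs satisfying an explicit concavity condition. Entropy satisfies it for any number of states, while mean-square error fails it already for two states. With three or more observations and equally many actions, they are exactly the affine costs, including zero. Second, in the fully binary model under the concavity condition, the threshold is the unique root of an explicit series. Third, with binary observations and actions under the same condition, the threshold structure persists for every non-increasing summable discount sequence.

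## I. Introduction

A social sensor combines a private observation with the decisions of its predecessors, and publishes only its own decision. Such sensors can herd, after which their decisions carry no information [1], [2]. A fusion center can make the decisions informative again by offering incentives, and it must decide when this is worth the expense.

### Information Fusion with an Estimation Cost

Bhatt and Krishnamurthy [3, Theorem 1] answered this question for two states, two observations and two actions. Their center pays an incentive and earns a fixed credit for each truthful report. It should offer nothing below a threshold belief, and the smallest incentive that elicits the truth above it.

Their theorem leaves three questions open.

1. The objective contains no estimation error. When an entropy term with a belief-dependent weight is added, the computed policies have several thresholds [3, Sec. VII-A]. Which estimation costs preserve a single threshold?
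2. Non-binary environments are treated only numerically [3, Sec. VII-D]. Does a structural result hold there?
3. The threshold is shown to exist. What is its value?

### Related Literature

Threshold results for partially observed control commonly rest on monotonicity in the likelihood ratio order, following Lovejoy [4]. Krishnamurthy [5] obtains switching curves in this way for detection with a variance penalty, under conditions that limit the weight of the penalty. We borrow from [5] the description of a switching curve by lines through a vertex of the simplex. The survey [6] reviews this approach in social learning. A second approach gives a convex stopping set when the stopping cost is linear and the continuation cost is concave [7, Theorem III.2].

Neither result covers an entropy cost of arbitrary weight in the present problem. With two states, and with the stopping cost normalized to zero, the continuation cost is convex and, for large weights, not monotone. We work instead with unnormalized beliefs, a standard device [7, Sec. IV], and prove monotonicity in one unnormalized coordinate. For entropy, one ingredient is the known fact that an observation raises the expected log-probability of the true state; see [8]. Transfers that steer social learning under other objectives are studied in [9], [10].

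### Main Results and Organization

Sec. II describes the model. The results hold under the assumptions of Sec. III-A.

1. **Characterization of threshold optimality.** Theorem 1 in Sec. III gives a necessary and sufficient condition on the estimation cost, for every number of states and actions. The threshold theorem of [3] is the binary case with no estimation cost.
2. **Location of the threshold.** Theorem 3 in Sec. IV computes the threshold in the fully binary model.
3. **Time-varying weights.** Theorem 4 in Sec. V treats non-increasing discount sequences and sensor-dependent credits, for binary observations and actions.

Sec. VI shows that a single scalar incentive does not give a threshold theorem for three or more actions. All proofs are in the appendices.

## II. Social Learning Model and Fusion Center Objective

### A. Controlled Fusion Model

The state $x\in\{1,\dots,X\}$, $X\ge2$, is drawn once from a prior with full support. Observations and actions lie in $\{1,\dots,n\}$, $n\ge2$. Let $\Pi$ be the belief simplex, $\Pi^\circ$ its relative interior and $e_1,\dots,e_X$ its vertices. For a nonnegative vector $u$, write $|u|$ for the sum of its entries.

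**Social sensor dynamics.** Sensor $k=0,1,\dots$ sees the public belief $\pi=\pi_k$ and a private observation $y$. Given $x$, observations are independent with law $B_{xy}$. With $B_y=\operatorname{diag}(B_{1y},\dots,B_{Xy})$, the private belief is
$$\eta_y=B_y\pi/|B_y\pi|.$$
The center posts an incentive $p\in[0,1]^{n-1}$, and the sensor's reward satisfies
$$r(x,b+1)-r(x,b)=p(b)-d_b(x),\qquad b=1,\dots,n-1. \tag{1}$$
Thus $d_b(x)$ is the incentive that makes actions $b$ and $b+1$ equally good in state $x$. The sensor maximizes its expected reward under $\eta_y$. Ties go to the larger action, as in the proofs of [3]. Each pair $(\pi,p)$ therefore induces a *decision rule* $f:y\mapsto a$.

For $n=2$ the incentive is a scalar, and we write $d=d_1$. The rewards $\delta_ap+\Gamma_{xa}$ of [3] take the form (1) after division by $\delta_2-\delta_1>0$.

**Public belief dynamics.** After action $a$, the public belief becomes $R^f_a\pi/|R^f_a\pi|$, where
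$$R_a^f=\sum_{y:f(y)=a}B_y.$$

### B. Controlled Information Fusion Objective

Let $H:\Pi\to\mathbb R$ be continuous and concave. Examples are the entropy and the Bayes risk of an estimate of $x$. The center minimizes
$$\mathbb E\sum_{k\ge0}\rho^k\Big(|p_k|-\phi\,\mathbf 1\{f_k=\mathrm{id}\}+\psi H(\pi_k)\Big). \tag{2}$$
Here $\rho\in[0,1)$ is the discount factor, $\phi\in(0,1)$ is the credit for a truthful decision rule, and $\psi\ge0$ weighs the estimation cost. As in [3], the center is charged the posted incentive. The objective of [3] is the case $X=n=2$, $\psi=0$.

## III. Structure of Optimal Incentive Policies

### A. Dynamic Programming Formulation

**Model assumptions.**

- **(A1)** All $B_{xy}$ are positive, and $B_{x,y+1}/B_{xy}$ is strictly increasing in $x$ for each $y<n$.
- **(A2)** For each $b$, we have $1\ge d_b(1)\ge\dots\ge d_b(X)\ge0$ and $d_b(1)>d_b(X)$.
- **(A3)** $\sum_b d_b(X)<\phi$.

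(A1) is the strict form of total positivity, and it keeps public beliefs in $\Pi^\circ$. (A2) combines supermodularity with the requirement in [3] that the incentive function lie in $[0,1]$. (A3) says that truthful reports are worth buying near the highest state. Its binary form is used in the proof of [3, Theorem 1].

**Incentive function.** Let $\mathcal F$ be the set of non-constant non-decreasing decision rules. For $f\in\mathcal F$ and $b<f(n)$, put $y_b=\min\{y:f(y)>b\}$. Define
$$p^f(b)=\begin{cases}d_b'\eta_{y_b},&b<f(n),\\0,&b\ge f(n),\end{cases}\qquad\quad \Delta_f(\pi)=|p^f|. \tag{3}$$
By Lemma 6, $p^f$ is a cheapest incentive that induces $f$. For $n=2$ we have $\mathcal F=\{\mathrm{id}\}$ and drop the subscript $f$. Then $\Delta(\pi)=d'\eta_2$ is the incentive function of [3].

Extend every function $v$ of the belief to unnormalized beliefs by $v(u)=|u|\,v(u/|u|)$ and $v(0)=0$. Its expected value after one decision under $f$ is
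$$T_fv(u)=\sum_a v(R^f_au).$$
Put
$$\kappa=\frac{\rho\psi}{1-\rho},\qquad I_f=H-T_fH,\qquad g_f(u)=\phi|u|\,\mathbf 1\{f=\mathrm{id}\}-\Delta_f(u)+\kappa I_f(u). \tag{4}$$
Concavity of $H$ gives $I_f\ge0$. By Lemma 7, Bellman's equation reduces to
$$V=\max\{0,D\},\qquad D=\max_{f\in\mathcal F}\{g_f+\rho T_fV\}, \tag{5}$$
where $V$ is the optimal saving relative to never paying. An incentive is *optimal at $\pi$* if it attains the minimum in Bellman's equation for (2).

### B. Main Result: Optimality of Threshold Incentive Policies

Write each $\pi\in\Pi^\circ$ as
$$\pi=(1-q)\nu+qe_X,$$
where $q=\pi(X)$ and $\nu$ is the conditional belief given $x\ne X$. For $X=2$, the belief is described by $q$ alone.

Call a segment $[u_0,u_1]\subset(0,\infty)^X$ *ordered* if $u_1(x)/u_0(x)$ is strictly increasing in $x$. Let $M_t=\operatorname{diag}(1,\dots,1,t)$. Our condition on $H$ is the following.

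- **(C)** For every $t>1$, the function $K_t(u)=H(M_tu)-H(u)$ is concave on every ordered segment.

Every affine $H$ satisfies (C). Call $H$ *admissible* if either $n=2$ and (C) holds, or $n\ge3$ and $H$ is affine.

**Theorem 1.** *Fix $X\ge2$, $n\ge2$ and a continuous concave $H$.*

*(i) Suppose $H$ is admissible and (A1)–(A3) hold. For every $\psi\ge0$ and $\rho\in[0,1)$, there is a continuous function $q^*(\nu)\in[0,1)$ such that the policy*
$$\mu^*(\pi)=\begin{cases}0,&q<q^*(\nu),\\ p^{f}(\pi),&q\ge q^*(\nu),\end{cases} \tag{6}$$
*is optimal, where $f$ attains the maximum in (5) at $\pi$. Zero is the only optimal incentive when $q<q^*(\nu)$, and it is not optimal when $q>q^*(\nu)$. For $n=2$, the second case of (6) is $d'\eta_2$.*

*(ii) Suppose $H$ is not admissible. Then there are parameters $(B,d_b,\phi,\psi,\rho)$ satisfying (A1)–(A3), a conditional belief $\nu$, and $0<q_1<q_2<q_3<1$ such that zero is the only optimal incentive at $q_2$, but is not optimal at $q_1$ or $q_3$.*

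*Discussion.* Taking $H=0$ gives a threshold theorem for all $X$ and $n$. This case follows from (3) and the likelihood ratio method of [4]. For nonlinear $H$, the proof shows that $D/(1-q)$ increases in $q$, although $D$ itself need not.

The right side of (5) is non-decreasing in $\phi$, $\psi$ and $\rho$, because $I_f\ge0$ and $V\ge0$. Value iteration therefore shows that $q^*$ is non-increasing in each of these parameters. The dependence on $\phi$ was observed numerically in [3].

### C. Examples of Estimation Costs

**Corollary 2.** *Let $n=2$. When $X=2$, write $h(q)=H(1-q,q)$.*

*(a) For every $X$, condition (C) holds for the entropy $-\sum_x\pi(x)\log\pi(x)$, and for $(\sum_x\pi(x)^\alpha)^{1/\alpha}-1$ with $0<\alpha<1$. Under (A1)–(A3), policy (6) is therefore optimal for these costs at every weight $\psi\ge0$.*

*(b) If $X=2$ and $h\in C^2(0,1)$, then (C) holds if and only if $-q^2(1-q)h''(q)$ is non-decreasing.*

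*(c) Let $X=2$ and $d=(1,0)'$. Let $h$ be the mean-square error $q(1-q)$ or the error probability $\min\{q,1-q\}$. For every $B$ satisfying (A1) and every $\rho\in(0,1)$, the conclusion of Theorem 1(ii) holds for some $\phi$ and $\psi$.*

*Discussion.* The entropy weights in [3, Sec. VII-A] depend on the belief and change sign. Part (a) shows that, under (A1)–(A3), a constant nonnegative weight never produces several thresholds.

For $X=2$ and $\alpha=1/2$, the second cost in (a) is $2\sqrt{q(1-q)}$. Hence the posterior standard deviation always preserves the threshold, whereas the posterior variance need not.

The general counterexamples for Theorem 1(ii) use a small $\rho$ and a large $\psi$. Part (c) shows that for two common costs the failure occurs at every positive discount factor.

## IV. Location of the Optimal Threshold

Let $X=n=2$. A sequence of $i$ high and $j$ low observations has likelihood ratio
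$$\Lambda_{ij}=(B_{22}/B_{12})^i(B_{21}/B_{11})^j.$$
Define $N_{ij}$ by the formal power series identity
$$\sum_{i,j\ge0}N_{ij}s^it^j=\exp\Bigg(\sum_{i,j\ge0:\ \Lambda_{ij}>1}\frac1{i+j}\binom{i+j}{i}s^it^j\Bigg). \tag{7}$$
Let $S_k$ be the log-likelihood ratio of $k$ observations, and let $\mathbb P_x$ denote probability in state $x$.

**Theorem 3.** *Let $X=n=2$. Assume (A1)–(A3), (C) and $d(1)>\phi$.*

*(a) The threshold odds $q^*/(1-q^*)$ are the unique positive root of the strictly increasing function*
$$F(o)=\sum_{i,j\ge0}N_{ij}\,\rho^{i+j}\,g\big(B_{12}^iB_{11}^j,\ oB_{22}^iB_{21}^j\big).$$

*(b) If $B_{11}=B_{22}=\beta$, then*
$$F(o)=\sum_{m\ge0}\theta^m g\big((1-\beta)^m,\,o\beta^m\big),\qquad \theta=\frac{2\rho}{1+\sqrt{1-4\rho^2\beta(1-\beta)}}.$$

*(c) If $\psi=0$, then*
$$\lim_{\rho\uparrow1}\frac{q^*}{1-\rho}=\frac{d(1)-\phi}{\phi-d(2)}\,\exp\Bigg(\sum_{k\ge1}\frac{\mathbb P_1(S_k>0)+\mathbb P_2(S_k\le0)}{k}\Bigg).$$

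*Discussion.* The function $g$ is explicit by (4), so the optimal policy can be found without solving Bellman's equation. The proof uses the Spitzer–Baxter identity [11]. Fluctuation identities of this kind were used for bandit indices in [12], and the exponential constant in (c) is familiar from sequential testing [13].

## V. Controlled Information Fusion with Time-Varying Weights

The model of [3] allows the credit to depend on the sensor, but its analysis takes the credit to be constant. Let $n=2$, and replace (2) by
$$\mathbb E\sum_{k\ge0}w_k\Big(p_k-\phi_k\mathbf 1\{f_k=\mathrm{id}\}+\psi H(\pi_k)\Big), \tag{8}$$
where $\phi_k\in(0,1)$, $w_0\ge w_1\ge\dots\ge0$ and $\sum_kw_k<\infty$.

**Theorem 4.** *Let $n=2$ and $X\ge2$. Assume (A1), (A2) and one of the following:*

*(a) (C) holds and $w_k(\phi_k-d(X))$ is non-increasing in $k$;*

*(b) $H$ is affine, with no further restriction on $(\phi_k)$.*

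*Then there are thresholds $q_k^*(\nu)\in[0,1]$ such that (8) is minimized by offering sensor $k$ the incentive $d'\eta_2$ when $q\ge q_k^*(\nu)$, and zero otherwise.*

*Discussion.* A constant credit satisfying (A3) meets the monotonicity requirement in (a). Finite horizons are included. The problem need not be a stopping problem, since the center may pause and later resume paying. The proof uses an interchange recursion of the type developed for two-armed bandits in [14], [15].

## VI. A Scalar Incentive in Non-Binary Environments

The formulation in [3, Sec. VII-D] keeps a scalar incentive $p\in[0,1]$ when $n\ge3$. Rewards $\delta_ap+\Gamma_{xa}$ with $\delta_1<\dots<\delta_n$ can be written as
$$r(x,b+1)-r(x,b)=(\delta_{b+1}-\delta_b)\big(p-d_b(x)\big).$$

**Proposition 5.** *In this scalar model, let $n\ge3$ and $\psi=0$, and assume (A1). Suppose that all $d_b(x)$ are positive and that $d_1(X),\dots,d_{n-1}(X)$ are not all equal. Then zero is the only optimal incentive at every interior belief sufficiently close to $e_X$.*

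*Discussion.* The conclusion of Theorem 1(i) thus fails for a scalar incentive, even without an estimation cost. This is the reason for the vector incentive in (1).

## VII. Conclusion and Future Work

Under (A1)–(A3), Theorem 1 identifies all continuous concave estimation costs that guarantee a threshold incentive policy. Theorem 3 locates the threshold in the binary model, and Theorem 4 allows time-varying weights for binary reports. We have not determined the best rule $f$ in closed form when $n\ge3$, or the switching surface when $X\ge3$. States that change over time are not treated.

## Appendix A. Preliminaries

Assumptions (A1) and (A2) are in force throughout this appendix.

**Lemma 6.** *At every $\pi\in\Pi^\circ$, each incentive induces a non-decreasing rule, and zero induces the constant rule $1$. Each $f\in\mathcal F$ is induced by $p^f$, and every $p$ that induces $f$ satisfies $|p|\ge\Delta_f(\pi)$.*

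*Proof.* The ratio $\eta_{y+1}(x)/\eta_y(x)$ is strictly increasing in $x$, while $d_b$ is non-increasing and non-constant. Their covariance under $\eta_y$, which equals $d_b'\eta_{y+1}-d_b'\eta_y$, is therefore negative. So $d_b'\eta_y$ is positive and strictly decreasing in $y$.

The expected reward increments $p(b)-d_b'\eta_y$ thus increase in $y$, and the largest maximizer is non-decreasing in $y$. At $p=0$ all increments are negative. At $p=p^f$, increment $b$ is nonnegative exactly when $b<f(y)$, so the sensor chooses $f(y)$.

Now let $p$ induce $f$. Put $a_0=1$, and let $a_1<\dots<a_m$ be the values of $f$ that exceed $1$. For $a_{i-1}\le b<a_i$, the observation $y_b$ is the smallest one mapped to $a_i$. A sensor with that observation weakly prefers $a_i$ to $a_{i-1}$, so
$$\sum_{a_{i-1}\le b<a_i}p(b)\ \ge\sum_{a_{i-1}\le b<a_i}d_b'\eta_{y_b}.$$
Summing over $i$ gives $|p|\ge\Delta_f(\pi)$. ∎

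**Lemma 7.** *Assume also (A3). Equation (5) has a unique continuous solution on $\Pi$, and the optimal cost on $\Pi^\circ$ is $J=\psi H/(1-\rho)-V$. At $\pi\in\Pi^\circ$:*

- *if $D(\pi)<0$, zero is the only optimal incentive;*
- *if $D(\pi)\ge0$, then $p^f$ is optimal for each maximizer $f$ in (5);*
- *if $D(\pi)>0$, zero is not optimal.*

*Moreover $D(e_X)>0$, and with $\bar g=\max_{f\in\mathcal F}g_f$,*
$$\bar g\ \le\ D\ \le\ \bar g+\frac{\rho}{1-\rho}\max_\Pi\bar g\qquad\text{on }\Pi. \tag{9}$$

*Proof.* The map $v\mapsto\max\{0,\max_f(g_f+\rho T_fv)\}$ is a contraction on $C(\Pi)$. Let $V$ be its fixed point, and define $J$ as stated.

A constant rule leaves the belief unchanged and earns no credit. A nonzero incentive inducing such a rule is therefore strictly worse than zero. By Lemma 6, Bellman's equation is $J=\min\{Q_0,Q_1\}$, where
$$Q_0=\psi H+\rho J,\qquad Q_1=\psi H+\min_{f\in\mathcal F}\big\{\Delta_f-\phi\mathbf 1\{f=\mathrm{id}\}+\rho T_fJ\big\}.$$
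Substitution gives
$$Q_0=\frac{\psi H}{1-\rho}-\rho V,\qquad Q_1=\frac{\psi H}{1-\rho}-D.$$
Since $V=D^+=\max\{\rho V,D\}$, the bounded function $J$ solves Bellman's equation and is the optimal cost. The difference $Q_0-Q_1=D-\rho D^+$ has the sign of $D$, which proves the three claims.

Finally, $g_{\mathrm{id}}(e_X)=\phi-\sum_bd_b(X)>0$. Hence $0\le V\le\max_\Pi\bar g/(1-\rho)$, which gives (9) and $D(e_X)>0$. ∎

Write $\pi\ge_r\tilde\pi$ if $\pi(x)/\tilde\pi(x)$ is non-decreasing in $x$. This order implies first-order stochastic dominance. We use two classes of bounded functions on $\Pi^\circ$:

- $\mathcal R$ consists of the functions that are non-decreasing for $\ge_r$.
- $\mathcal M$ consists of the functions whose extension to $(0,\infty)^X$ is non-decreasing in the coordinate $u(X)$.

**Lemma 8.** *Each of $\mathcal R$ and $\mathcal M$ contains $0$ and is closed under nonnegative linear combinations, finite maxima and minima, uniform limits, and each $T_f$. Also, $-\Delta_f\in\mathcal R$ for every $f\in\mathcal F$.*

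*Proof.* Among the closure properties, only $T_f$ needs an argument. For $\mathcal M$, closure holds because $R^f_a$ is diagonal with positive diagonal entries for each $a$ in the range of $f$.

For $\mathcal R$ we use the argument of [4]. If $a<\tilde a$ are values of $f$, then (A1) shows that the likelihood ratio of $\tilde a$ to $a$ increases in $x$. The posterior after $a$ is therefore $\ge_r$-increasing in both $a$ and $\pi$. Also, the law of $a$ increases stochastically with $x$, and hence with $\pi$. Together these facts give $T_f\mathcal R\subset\mathcal R$.

Lastly, $\eta_y$ is $\ge_r$-increasing in $\pi$ and $d_b$ is non-increasing, so $-\Delta_f\in\mathcal R$. ∎

**Lemma 9.** *Let $n=2$. The function $d(X)|u|-\Delta(u)$ belongs to $\mathcal M$. If (C) holds, so does $I$.*

*Proof.* Put $m=d'B_2u/|B_2u|$ and $\sigma=|B_2u|/|u|$, so that $\Delta(u)=|u|m$. Then $m\ge d(X)$ and $\sigma\le B_{X2}$. Hence
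$$\frac{\partial}{\partial u(X)}\big(d(X)|u|-\Delta(u)\big)=\Big(\frac{B_{X2}}{\sigma}-1\Big)\big(m-d(X)\big)\ge0.$$

By (A1), the segment $[B_1u,B_2u]$ is ordered, and its midpoint is $u/2$. Condition (C) and homogeneity give $K_t(u)\ge K_t(B_1u)+K_t(B_2u)$ for $t>1$. Since $M_t$ commutes with $B_1$ and $B_2$,
$$I(M_tu)-I(u)=K_t(u)-K_t(B_1u)-K_t(B_2u)\ge0.\qquad∎$$

## Appendix B. Proofs

### Proof of Theorem 1(i)

Write $D(\nu,q)=D((1-q)\nu+qe_X)$. We first prove that
$$D(\nu,q)\ge0\ \text{ and }\ q<\tilde q<1\quad\Longrightarrow\quad D(\nu,\tilde q)>0. \tag{10}$$

*Case $n=2$.* Decompose
$$g(u)=\big(\phi-d(X)\big)|u|+\big(d(X)|u|-\Delta(u)\big)+\kappa I(u). \tag{11}$$
By (A3) and Lemma 9, $g$ is strictly increasing in $u(X)$. Value iteration from zero and Lemma 8 give $V\in\mathcal M$. Therefore $D=g+\rho TV$ is strictly increasing in $u(X)$. Now (10) follows from
$$D(\nu,q)=(1-q)\,D\Big(\nu+\frac q{1-q}\,e_X\Big).$$

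*Case $H$ affine.* Here $I_f=0$, so $g_f\in\mathcal R$. Value iteration and Lemma 8 give $V\in\mathcal R$ and $T_fV\in\mathcal R$. For fixed $\nu$, the belief is $\ge_r$-increasing in $q$.

The private belief $\eta_y$ is a mixture of $B_y\nu/|B_y\nu|$ and $e_X$, and the weight of $e_X$ increases strictly with $q$. Since $\nu(1)>0$, (A2) makes $d_b'\eta_y$ strictly decreasing in $q$. Every $\Delta_f$ contains at least one such term. So each $g_f+\rho T_fV$ is strictly increasing in $q$, and so is their maximum. This proves (10).

*The threshold.* Set $q^*(\nu)=\inf\{q\in(0,1):D(\nu,q)>0\}$. It is less than $1$ because $D(e_X)>0$. By (10) and continuity, $D$ is negative below $q^*(\nu)$, positive above it, and zero at it if $q^*(\nu)>0$. Lemma 7 now gives the claims about optimal incentives.

For fixed $q\ne q^*(\nu)$ in $(0,1)$, the strict sign of $D(\nu,q)$ persists under small changes of $\nu$. Hence $q^*$ is continuous. ∎

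### Proof of Theorem 1(ii)

It suffices to find $B,d_b,\phi$ satisfying (A1)–(A3), a number $\kappa>0$, and interior beliefs $\pi^1,\pi^2$ with the same $\nu$ and with $q_1<q_2$, such that
$$\bar g(\pi^1)>0>\bar g(\pi^2). \tag{12}$$
Indeed, take $\rho>0$ small and $\psi=\kappa(1-\rho)/\rho$. This leaves $\bar g$ unchanged, and (9) gives $D(\pi^1)>0>D(\pi^2)$. Since $D(e_X)>0$, any $q_3$ close to $1$ completes the example by Lemma 7.

*Case $n=2$ and (C) fails.* There are $t>1$ and an ordered segment $u_s=(1-s)u_0+su_1$ on which $K_t$ is not concave. Limits of concave functions are concave, so for some $\delta\in(0,1)$ the function
$$k(s)=H(M_tu_s)-(1-\delta)H(u_s)$$
is not concave on $[0,1]$.

For arbitrarily small $\epsilon>0$, there is then an $s\in[\epsilon,1-\epsilon]$ with
$$k(s-\epsilon)+k(s+\epsilon)>2k(s). \tag{13}$$
Otherwise the piecewise linear interpolants of $k$ on all sufficiently fine uniform grids would be concave, and they converge to $k$.

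For such $\epsilon$ and $s$, define
$$B_{x1}=\frac{u_{s-\epsilon}(x)}{2u_s(x)},\qquad B_{x2}=\frac{u_{s+\epsilon}(x)}{2u_s(x)}.$$
This matrix is stochastic, and it satisfies (A1) because the segment is ordered. Its entries tend to $1/2$ as $\epsilon\to0$, uniformly in $s$. Fix $\epsilon$ and $s$ so that (13) holds and $B_{12}/B_{X2}\ge1-\delta$.

Put $u=u_s$ and $\tilde u=M_tu$. Since $B_1u=u_{s-\epsilon}/2$ and $B_2u=u_{s+\epsilon}/2$, inequality (13) gives
$$0\le I(\tilde u)<(1-\delta)I(u).$$

Take any $d$ satisfying (A2) with $d(X)=0$. Then $d'B_2\tilde u=d'B_2u>0$. Both $|B_2u|/|u|$ and $|B_2\tilde u|/|\tilde u|$ lie in $[B_{12},B_{X2}]$, so $\Delta(\tilde u)\ge(1-\delta)\Delta(u)>0$. We can therefore choose $\kappa>0$ with
$$\frac{I(\tilde u)}{\Delta(\tilde u)}<\frac1\kappa<\frac{I(u)}{\Delta(u)}.$$
For small $\phi>0$ we get $g(u)>0>g(\tilde u)$, and (A3) holds. Normalizing $u$ and $\tilde u$ gives (12).

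*Case $n\ge3$ and $H$ is not affine.* For $0<\epsilon<1/X$, let row $x$ of $B^\epsilon$ be proportional to $(x^y)_y$ if $x<X$, and to $(\epsilon^{-y})_y$ if $x=X$. Then (A1) holds. As $\epsilon\to0$, $B^\epsilon$ tends to a matrix $B^0$ with distinct rows. The last row of $B^0$ is $(0,\dots,0,1)$, and its other rows are positive.

Let $d_1=(\frac12,\dots,\frac12,0)'$ and $d_b=\epsilon d_1$ for $b\ge2$. Then (A2) holds, and (A3) holds for every $\phi>0$.

Define
$$I^0(\pi)=H(\pi)-\sum_yH(B^0_y\pi).$$
This function is continuous and nonnegative on $\Pi$, and $I^0(e_X)=0$.

It is not identically zero. If it were, $H(\pi)$ would equal the expectation of $H$ at the posterior after any number of observations from $B^0$. The rows of $B^0$ are distinct, so that posterior converges almost surely to the vertex of the true state. Bounded convergence would give $H(\pi)=\sum_x\pi(x)H(e_x)$, and $H$ would be affine.

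Choose $\pi^1\in\Pi^\circ$ with $I^0(\pi^1)>0$. Then choose $\pi^2$ strictly between $\pi^1$ and $e_X$ with $I^0(\pi^2)<I^0(\pi^1)$. At $\pi^2$, the quantity $d_1'\eta_n$ tends to some $c\in(0,\frac12)$ as $\epsilon\to0$. Choose $\kappa>0$ with $\kappa(\max_\Pi H-\min_\Pi H)<c$, and set
$$\phi=\frac12-\frac\kappa2\big(I^0(\pi^1)+I^0(\pi^2)\big)\in\Big(0,\frac12\Big).$$

Because $n\ge3$, we have $B^\epsilon_{X2}\to0$. Thus $\eta_2(X)\to0$ and $\Delta_{\mathrm{id}}\to\frac12$ at both beliefs. It follows that
$$g_{\mathrm{id}}(\pi^i)\to\phi-\tfrac12+\kappa I^0(\pi^i),$$
which is positive for $i=1$ and negative for $i=2$.

Every other $f\in\mathcal F$ earns no credit and has $\Delta_f\ge d_1'\eta_n$. Hence
$$\limsup_{\epsilon\to0}g_f(\pi^2)\le-c+\kappa\big(\max_\Pi H-\min_\Pi H\big)<0.$$
So (12) holds for small $\epsilon$. ∎

### Proof of Corollary 2

(a) If $H$ is continuously differentiable on $(0,\infty)^X$, put $L(u)=u(X)\,\partial H/\partial u(X)$. Then
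$$K_t(u)=\int_1^tL(M_su)\,\frac{ds}s,$$
so concavity of $L$ implies (C).

For entropy, $L(u)=u(X)\log(|u|/u(X))$, which is concave as a perspective of the logarithm. For the second cost, let $G(u)=(\sum_xu(x)^\alpha)^{1/\alpha}$, a concave function. Then $L(u)=u(X)^\alpha G(u)^{1-\alpha}-u(X)$. This is concave because a weighted geometric mean is concave and non-decreasing in its arguments.

(b) For $X=2$, every segment in the positive quadrant either lies on a ray or is ordered in one of its two directions. By homogeneity, (C) is therefore equivalent to concavity of $o\mapsto\chi(to)-\chi(o)$ for all $t>1$, where $\chi(o)=H(1,o)$. This says that $o^2\chi''(o)$ is non-increasing. With $q=o/(1+o)$, we have $o^2\chi''(o)=q^2(1-q)h''(q)$.

(c) Let $\sigma=|B_2\pi|$, so that $\Delta=B_{12}(1-q)/\sigma$. For the mean-square error,
$$I=\frac{(B_{22}-B_{12})^2q^2(1-q)^2}{\sigma(1-\sigma)}.$$
For the error probability, $I$ vanishes near $q=0$ and near $q=1$. In both cases $I/\Delta$ is continuous on $(0,1)$, positive at $1/2$, and tends to zero at both ends.

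Let $1/\kappa$ be its maximum, attained at $q_1$, and set $\psi=\kappa(1-\rho)/\rho$. Choose $q_2>q_1$ at which $\kappa I-\Delta=-c<0$. Then $g\le\phi$ on $\Pi$, with equality at $q_1$. By (9), $D(q_1)>0$ and $D(q_2)\le\phi/(1-\rho)-c$. The latter is negative for small $\phi$. Finally, take $q_3$ close to $1$. ∎

### Proof of Theorem 3

(a) We have $g(e_1)=\phi-d(1)<0$ and $TV(e_1)=V(e_1)$. Equation (5) then forces $V(e_1)=0$ and $D(e_1)<0$. Hence $q^*\in(0,1)$, and $D(u^*)=0$ at $u^*=(1,o^*)'$, where $o^*=q^*/(1-q^*)$.

Call a finite sequence of observations *surviving* if each of its nonempty prefixes has likelihood ratio greater than $1$. The empty sequence is surviving. By Theorem 1, $V=g+\rho TV$ at odds above $o^*$, and $V=0$ at all other odds. Expanding $D(u^*)=g(u^*)+\rho TV(u^*)$ repeatedly gives
$$0=\sum_{k\ge0}\ \sum_{(y_1,\dots,y_k)\text{ surviving}}\rho^k\,g(B_{y_k}\cdots B_{y_1}u^*). \tag{14}$$
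For any positive $u$, the vectors $B_{y_k}\cdots B_{y_1}u$ at depth $k$ have total mass at most $|u|$. So the remainder is $O(\rho^k)$, and the series converges absolutely with any such $u$ in place of $u^*$.

The Spitzer–Baxter identity [11, Sec. XVIII.3] states that, for a real random walk $S_k$ with i.i.d. steps, $|z|<1$ and real $\xi$,
$$1+\sum_{k\ge1}z^k\,\mathbb E\big[e^{\mathrm i\xi S_k};S_1>0,\dots,S_k>0\big]=\exp\sum_{k\ge1}\frac{z^k}k\,\mathbb E\big[e^{\mathrm i\xi S_k};S_k>0\big]. \tag{15}$$
Apply it with the equally likely steps $\log(B_{22}/B_{12})$ and $\log(B_{21}/B_{11})$. The pair $(k,S_k)$ determines the numbers $(i,j)$ of high and low observations. Comparing coefficients shows that $N_{ij}$ in (7) counts the surviving sequences of type $(i,j)$.

Thus (14) says $F(o^*)=0$. Since $N_{ij}\ge0$ and $N_{00}=1$, the strict monotonicity of $g$ in (11) shows that $F$ is strictly increasing.

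(b) Here $B_1B_2$ is $\beta(1-\beta)$ times the identity. For $m\ge1$, the ballot theorem gives $N_{j+m,j}=\frac m{2j+m}\binom{2j+m}j$. These numbers have the Catalan generating function
$$\sum_{j\ge0}N_{j+m,j}z^j=\Big(\frac2{1+\sqrt{1-4z}}\Big)^m.$$
The only surviving sequence with $i\le j$ is the empty one. Put $z=\rho^2\beta(1-\beta)$ and use the homogeneity of $g$.

(c) Let $\tau=\inf\{k\ge1:S_k\le0\}$ and $\gamma(o)=g(1,o)/(1+o)$. Since $\psi=0$, the bounded function $\gamma$ does not depend on $\rho$. It tends to $\phi-d(1)$ at $0$ and to $\phi-d(2)$ at infinity. The sum over surviving sequences becomes
$$F(o)=\mathbb E_1\sum_{k<\tau}\rho^k\gamma(oe^{S_k})+o\,\mathbb E_2\sum_{k<\tau}\rho^k\gamma(oe^{S_k}). \tag{16}$$

Apply (15) with $\xi=0$ under $\mathbb P_1$ and under $\mathbb P_2$. Multiply the second identity by $1-z$, and let $z\uparrow1$ in both. This gives
$$\mathbb E_1\tau=\exp\sum_{k\ge1}\frac{\mathbb P_1(S_k>0)}k,\qquad \mathbb P_2(\tau=\infty)=\exp\Big(-\sum_{k\ge1}\frac{\mathbb P_2(S_k\le0)}k\Big).$$
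Both series converge by Hoeffding's inequality, since the drift is negative under $\mathbb P_1$ and positive under $\mathbb P_2$.

Put $o=c(1-\rho)$ with $c>0$, and let $\rho\uparrow1$. The first term of (16) tends to $(\phi-d(1))\mathbb E_1\tau$ by dominated convergence.

Under $\mathbb P_2$, $S_k/k$ has a positive almost sure limit. Hence $oe^{S_k}\to\infty$ uniformly over $k\ge(1-\rho)^{-1/2}$, almost surely. The earlier indices have vanishing total weight under $(1-\rho)\rho^k$. Therefore
$$(1-\rho)\sum_{k<\tau}\rho^k\gamma(oe^{S_k})\to(\phi-d(2))\,\mathbf 1\{\tau=\infty\}$$
almost surely and boundedly. Altogether,
$$F\big(c(1-\rho)\big)\to-(d(1)-\phi)\,\mathbb E_1\tau+c\,(\phi-d(2))\,\mathbb P_2(\tau=\infty).$$
Since $F$ is increasing, $o^*/(1-\rho)$ converges to the value of $c$ at which this limit vanishes. Finally, $q^*/o^*\to1$. ∎

### Proof of Theorem 4

Let $J_k$ be the optimal cost from time $k$ onward. Put $W_k=\sum_{j\ge k}w_j$ and $V_k=\psi W_kH-J_k$. By Lemma 6, only the incentives $0$ and $d'\eta_2$ need to be compared. Bellman's equation becomes
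$$V_k=V_{k+1}+D_k^+,\qquad D_k=g_k+TV_{k+1}-V_{k+1},$$
where $g_k=w_k(\phi_k|u|-\Delta)+\psi W_{k+1}I$. Paying is optimal when $D_k\ge0$, and zero is optimal otherwise.

Subtract the formulas for $D_k$ and $D_{k+1}$, and use $V_{k+1}-V_{k+2}=D_{k+1}^+$. This gives
$$D_k=(g_k-g_{k+1})+T(D_{k+1}^+)+\min\{D_{k+1},0\}. \tag{17}$$
With $c_k=w_k(\phi_k-d(X))$,
$$g_k-g_{k+1}=(c_k-c_{k+1})|u|+(w_k-w_{k+1})\big(d(X)|u|-\Delta\big)+\psi w_{k+1}I.$$
In case (a), this function belongs to $\mathcal M$ by Lemma 9. In case (b), it belongs to $\mathcal R$, because $I=0$ and $\mathcal R$ contains all functions that are constant on $\Pi^\circ$.

Suppose first that $w_k=0$ for $k>N$. Then $D_{N+1}=0$. Backward induction with (17) and Lemma 8 places every $D_k$ in the relevant class.

For general weights, set them to zero after time $N$. The hypotheses are preserved, since in case (a) the sequence $c_k$ decreases to zero and is thus nonnegative. Costs are bounded and the weights are summable, so the truncated $D_k$ converge uniformly to $D_k$ as $N\to\infty$.

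Hence $D_k(\nu,q)/(1-q)$ is non-decreasing in $q$ in case (a), and $D_k(\nu,q)$ is non-decreasing in case (b). Both are continuous. Take $q_k^*(\nu)=\inf\{q\in(0,1):D_k(\nu,q)\ge0\}$, with value $1$ if this set is empty. ∎

### Proof of Proposition 5

A truthful rule requires $d_b'\eta_{b+1}\le p\le d_b'\eta_b$ for every $b$. As $\pi\to e_X$, both bounds tend to $d_b(X)$. These limits are not all equal, so truthfulness is impossible in a neighborhood $U$ of $e_X$.

Let $m=\min_{b,x}d_b(x)>0$, and choose $N$ with $\phi\rho^N/(1-\rho)<m$. Each public update multiplies the odds of state $X$ by at least $\min_{x,y}B_{xy}>0$. If $\pi$ is close enough to $e_X$, the belief therefore stays in $U$ for the first $N$ steps under every policy. The total discounted credit is then less than $m$.

A first incentive $p\ge m$ thus has positive total cost, whereas never paying costs zero. An incentive $p<m$ induces the constant rule $1$ and leaves the belief unchanged. Among these incentives, zero is strictly cheapest. ∎
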